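# Quantifying Over All Sentences in the Logic of Unawareness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the logic of knowledge of unawareness of Halpern and Rêgo, quantifiers range only over quantifier-free sentences, since otherwise the definition of truth would be circular. We read the circular definition as a system of equations and ask when it has a solution. We assume that knowledge is partitional, that awareness is generated by primitive propositions, and that agents know what they are aware of. If the language varies with the world, there is a two-agent structure with eight worlds that has no solution, and solvability is NP-hard for finite structures. A single primitive proposition of which someone is unaware suffices for both results. For finite structures with a common language, three such propositions are needed for a paradox. Indeed, a lattice of awareness levels guarantees that these structures have solutions if and only if none of its elements is incomparable with two others. We also describe all solutions, in finite and infinite structures, for one agent who is aware of exactly what is defined at all worlds she considers possible.

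## 1 INTRODUCTION

The logic of awareness of Fagin and Halpern [1988] separates what follows from an agent's information from what she explicitly knows. Halpern and Rêgo [2006] added quantification over sentences, so that an agent can know that there is something she is unaware of. In a second paper [Halpern and Rêgo 2009], which we call HR, they gave each world its own language, following Modica and Rustichini [1999]. An agent can then be uncertain whether $\forall y\,Ay$ holds, that is, whether she is aware of everything.

In both papers, "everything" means every *quantifier-free* sentence. This matters already in the simplest example of the new model. Suppose that the agent considers two worlds possible, with languages $\{p\}$ and $\{p,q\}$, that $p$ is true at both, and that she is aware of $p$ but not $q$. Then
$$\forall x\,\bigl(Ax\Rightarrow (Xx\lor X\neg x)\bigr)$$
is true: she explicitly knows the truth value of everything she is aware of. Yet she is aware of $\forall y\,Ay$ and does not know its truth value. The quantifier misses the very sentence that the model was designed to handle.

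Can the restriction be lifted? HR motivate it with the sentence $\forall x\,x$, which would be one of its own instances. But this sentence is simply false, since it has a false instance. It shows that truth cannot be defined by the usual induction, and leaves open whether some truth relation satisfies the unrestricted clauses. We call such a relation a *solution*. Under the assumptions listed in the abstract, we prove three results.

1. **World-dependent languages give finite paradoxes.** For each finite directed graph there is a finite two-agent structure whose solutions correspond bijectively to the kernels of the graph. It has at most one *label*, that is, one primitive proposition of which someone is sometimes unaware. A single loop gives an eight-world structure with no solution.

2. **A common language prevents this, up to an exact threshold.** A lattice of awareness levels guarantees solutions for finite structures with a common language iff no element is incomparable with two others. Two labels are always safe in these structures, and three are not.

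3. **One agent needs infinitely many worlds for a paradox.** Under HR's assumption LA, which ties awareness to language, we describe all solutions for one agent. A finite structure has exactly one, while an infinite structure may have none.

It is well known that circular substitution classes threaten the existence and uniqueness of a truth relation [Kripke 1976]. If awareness sets are arbitrary, a paradox of the kind studied by Prior [1961] is immediate: let the agent be aware of $\forall x(Ax\Rightarrow\neg x)$ and nothing else. Our assumptions exclude this, since the operators see only the truth set of a sentence and the primitive propositions in it. Halbach, Leitgeb, and Welch [2003] ask which frames admit an interpretation of a necessity *predicate*. Their question has the same form as ours, but their language contains arithmetic, and hence diagonalization. Arbitrary announcement logic [Balbiani et al. 2008] has a restriction like that of HR. Van Ditmarsch, van der Hoek, and Kuijer [2016] remove it by adding operators indexed by ordinals, whereas we keep the language fixed.

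The link between paradoxes and kernels is due to Cook [2004]; see also [Rabern, Rabern, and Macauley 2013]. Walicki [2024] uses kernels to interpret sentential quantifiers and operators. In that work the graph records dependence between sentences. Here it is encoded in the agents' information. To our knowledge, the solvability of the HR clauses has not been studied before.

Section 2 reviews the model and defines solutions. Sections 3, 4, and 5 present the three results, and Section 6 discusses them. The proofs are in the appendix.

## 2 THE HR MODEL AND ITS SOLUTIONS

Formulas are built from a countable set $\Phi$ of primitive propositions and from variables, using $\neg$, $\land$, $\forall x$, and the operators $K_i$ (implicit knowledge), $A_i$ (awareness), and $X_i$ (explicit knowledge), for $i=1,\dots,n$. A *sentence* is a formula without free variables. We write $\Phi(\varphi)$ for the set of primitive propositions in $\varphi$.

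A *structure* consists of:

- a nonempty set $S$ of worlds;
- a nonempty language $\mathcal L(s)\subseteq\Phi$ for each world $s$, with a truth value at $s$ for each of its members;
- an equivalence relation $\mathcal K_i$ on $S$ for each agent, whose classes we call *$i$-cells*;
- sets $a_i(s)\subseteq\mathcal L(s)$ that are constant on each $i$-cell.

These are HR's extended awareness structures, with their two standing assumptions on awareness and with partitional knowledge. We discard primitive propositions that belong to no $\mathcal L(s)$. A structure is *finite* if $S$ and $\Phi$ are finite. It has a *common language* if $\mathcal L(s)=\Phi$ for all $s$, as in [Halpern and Rêgo 2006]. A *label* is a member of $\Phi$ missing from some $a_i(s)$. HR's condition **LA** amounts to
$$a_i(s)=\bigcap_{t\in\mathcal K_i(s)}\mathcal L(t).$$

A sentence $\varphi$ is *defined* at $s$ if $\Phi(\varphi)\subseteq\mathcal L(s)$, and it can be true only where it is defined. Subject to this, the propositional clauses are standard, and at a world $s$:

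- $K_i\varphi$ is true iff $\varphi$ is true throughout $\mathcal K_i(s)$;
- $A_i\varphi$ is true iff $\Phi(\varphi)\subseteq a_i(s)$;
- $X_i\varphi$ is true iff $K_i\varphi$ and $A_i\varphi$ are true;
- $\forall x\varphi$ is true iff $\varphi[x/\psi]$ is true for every quantifier-free sentence $\psi$ defined at $s$.

**Definition 2.1:** A *solution* for a structure is a truth relation between worlds and sentences that satisfies these clauses with the word "quantifier-free" deleted.

It is useful to view solutions as fixed points. An *event* is a pair $(P,E)$, where $P\subseteq\Phi$ is finite and $E\subseteq\{s:P\subseteq\mathcal L(s)\}$. We call $P$ its *vocabulary* and $E$ its *truth set*. The event is *defined* at $s$ if $P\subseteq\mathcal L(s)$. A *domain* is a set of events.

Suppose that $g$ assigns events to the free variables of $\varphi$. The vocabulary of $\varphi$ under $g$ is the union of $\Phi(\varphi)$ and the vocabularies of these events. Given a domain $D$, define $[\![\varphi]\!]^D_g\subseteq S$ by ordinary induction. Use the clauses above with this vocabulary in place of $\Phi(\varphi)$, make a variable true on the truth set of its value, and let a quantifier at $s$ range over the events of $D$ defined at $s$. Put
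$$\Gamma(D)=\{(\Phi(\varphi),[\![\varphi]\!]^D):\varphi\text{ is a sentence}\}.$$

**Proposition 2.2:** *The map $D\mapsto[\![\cdot]\!]^D$ is a bijection from the fixed points of $\Gamma$ to the solutions.*

The operator $\Gamma$ need not be monotone. Adding events can make two worlds look alike that a quantified sentence previously told apart.

## 3 WORLD-DEPENDENT LANGUAGES

A *kernel* of a directed graph is a set $N$ of vertices such that a vertex is in $N$ iff it has no edge into $N$. We allow loops.

**Theorem 3.1:** *From a finite nonempty directed graph $\Delta$, one can construct in polynomial time a finite two-agent structure $M_\Delta$ whose solutions are in bijection with the kernels of $\Delta$. The structure satisfies LA and has at most one label. It has two worlds for each vertex and six for each edge.*

Here is the construction. The superscripts $j,k$ range over $\{0,1\}$.

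- Each vertex $v$ contributes two *blank* worlds $b_v^j$. Each edge $e$ contributes two worlds $d_e^j$ and four worlds $w_e^{jk}$.
- The 1-cells are the singletons $\{b_v^j\}$ and the *rooms* $R_e^j=\{d_e^j,w_e^{j0},w_e^{j1}\}$.
- The 2-cells are
$$C_v^j=\{b_v^j\}\cup\{d_e^j:e\text{ leaves }v\}\cup\{w_e^{0j},w_e^{1j}:e\text{ enters }v\}.$$
- The propositions $p_v$ and $p_e$ are defined everywhere. The first is true exactly at the two worlds $b_v^j$, and the second exactly at the four worlds $w_e^{jk}$.
- The label $q$ is defined exactly at the nonblank worlds, and is true exactly at the worlds $w_e^{11}$.

Awareness is determined by LA. Thus agent 1 is always aware of the whole language of the current world, and agent 2 is aware of everything except $q$. The key sentence is
$$\lambda_e=\forall x\,\bigl(K_1(p_e\Rightarrow x)\lor K_1(p_e\Rightarrow\neg x)\bigr),$$
which says that learning $p_e$ would settle every question for agent 1.

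To see the idea, let $\Delta$ be a single loop $e$. The sentence $\lambda_e$ is false in $R_e^1$, because of $q$. Suppose it is true in $R_e^0$. Then it distinguishes $d_e^0$ from $d_e^1$ without mentioning $q$. Agent 2 considers $d_e^k$ possible at $w_e^{0k}$, so a sentence about what he considers possible distinguishes $w_e^{00}$ from $w_e^{01}$. This makes $\lambda_e$ false in $R_e^0$.

Suppose instead that $\lambda_e$ is false in both rooms. Then the rooms can be told apart only by using $q$, which agent 2 cannot do. It turns out that no sentence then distinguishes $w_e^{00}$ from $w_e^{01}$, so $\lambda_e$ is true in $R_e^0$.

A loop has no kernel, the complete loopless graph on $m\ge1$ vertices has $m$ kernels, and the existence of a kernel is NP-complete [Chvátal 1973]. We therefore have the following.

**Corollary 3.2:** *Among finite two-agent structures that satisfy LA and have at most one label,*

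*(a) there is one with eight worlds and no solution;*

*(b) for each $m\geq 0$ there is one with exactly $m$ solutions;*

*(c) deciding whether a solution exists is NP-hard.*

## 4 A COMMON LANGUAGE

In $M_\Delta$, the label is undefined somewhere in every 2-cell, so even implicit knowledge cannot carry it from one room to another. We now show that this feature of the HR model is essential to a finite paradox with one label.

In a finite structure with a common language, a *level* is an intersection of sets of the form $a_i(s)$. The empty intersection is $\Phi$. The levels form a lattice under inclusion. Call a partial order *thin* if no element is incomparable with two others.

**Theorem 4.1:** *The following are equivalent for a finite lattice $\Lambda$:*

*(a) every finite structure with a common language, and any number of agents, whose lattice of levels is isomorphic to $\Lambda$ has a solution;*

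*(b) $\Lambda$ is thin.*

The proof turns the problem into one about groups. In a connected structure whose worlds can all be told apart, the sets expressible at a level are those invariant under a certain group of symmetries. These symmetries must in turn respect what is expressible at every other level. The demands of two incomparable levels can always be reconciled. If $\Lambda$ is not thin, three levels can be made to constrain one another in an odd cycle.

**Corollary 4.2:** *A finite structure with a common language has a solution if it has one agent, or if its awareness sets are linearly ordered by inclusion, or if it has at most two labels. There is a structure with a common language, three agents, three labels, and 64 worlds that has no solution.*

## 5 A SINGLE AGENT

With one agent, different cells do not interact, so we may assume that $S$ is a single cell. Let $a$ be the agent's set of primitive propositions. Let $W=\{s:\mathcal L(s)\neq a\}$ be the set of worlds where she is unaware of something. Let $B_0$ be the Boolean algebra of subsets of $S$ generated by $W$ and the truth sets of the members of $a$.

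A world $s\in Z\subseteq S$ is *isolated in $Z$* if it belongs to some $E\in B_0$ such that no member of $B_0$ separates two worlds of $E\cap Z$. The set $Z$ is *discrete* if all its worlds are isolated in $Z$, and *crowded* if none is. A union of crowded sets is crowded, so there is a largest crowded set $S^*$.

**Theorem 5.1:** *For a one-agent structure that satisfies LA and consists of a single cell, the solutions are in bijection with the discrete sets $Y\subseteq S$ whose complement is crowded. A solution exists iff $S\setminus S^*$ is discrete. If $S$ is finite, there is exactly one.*

For example, let $S=\mathbb N\cup\{\infty\}$. Let $p_k$ be defined everywhere and true only at $k$, and let the agent be aware of every $p_k$. Only the empty set is crowded, and $\infty$ is not isolated in $S$, so there is no solution. This is a form of Berry's paradox: if no sentence describes $\infty$, then "no sentence describes this world" describes it. The example has just one level, so finiteness cannot be dropped from Theorem 4.1.

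## 6 DISCUSSION

The restriction in HR cannot simply be deleted, although $\forall x\,x$ is not the obstacle. HR close by observing that an agent may be able to describe something that she is unaware of. The finite paradoxes come from exactly this ability. A sentence such as $\lambda_e$ reports on a distinction drawn with a label, but does not contain the label. Everyone is therefore aware of it, and it can be used to draw a new distinction that changes the report.

Among finite structures satisfying LA, the numbers of agents and labels in Corollary 3.2(a) are optimal, by Theorem 5.1 and Corollary 4.2. We have not determined the least number of worlds, or the exact complexity of solvability. The positive half of Theorem 4.1 uses both partitional knowledge and the implicit knowledge operators. It would be interesting to know what replaces it for belief.

## A PROOFS

### A.1 Proof of Proposition 2.2

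For a sentence $\psi$, induction on $\varphi$ gives
$$[\![\varphi[x/\psi]]\!]^D_g=[\![\varphi]\!]^D_{g[x\mapsto(\Phi(\psi),[\![\psi]\!]^D)]}.\tag{1}$$
If $D=\Gamma(D)$, the events of $D$ defined at $s$ are the events of the sentences defined at $s$. So (1) gives the unrestricted quantifier clause, and $[\![\cdot]\!]^D$ is a solution. This solution determines $\Gamma(D)=D$, so the map is injective.

Conversely, let $\|\cdot\|$ give the truth sets of a solution, and let $D$ consist of the events $(\Phi(\psi),\|\psi\|)$. Suppose that $\sigma$ substitutes sentences for the free variables of $\varphi$ and that $g$ assigns the corresponding events. Induction on $\varphi$, for all $\sigma$ simultaneously, gives $\|\varphi\sigma\|=[\![\varphi]\!]^D_g$. Hence the solution is $[\![\cdot]\!]^D$, and $\Gamma(D)=D$. ∎

We repeatedly use the following consequence of the definition of $\Gamma$:

$(*)$ If $D$ and $\Gamma(D)$ give every sentence the same truth set, then $\Gamma(D)$ is a fixed point.

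### A.2 Proof of Theorem 3.1

Call an event or sentence *private* if its vocabulary contains $q$, and *public* otherwise. For a domain $D$, let $B(D)$ be the family of truth sets of its public events. For a room $R$, let $B_R(D)$ consist of the sets $E\cap R$, where $E$ is the truth set of a private event of $D$. We call these families the *traces* of $D$. Let $k_2(E)$ be the union of the 2-cells contained in $E$.

**Lemma A.1:** *Let $D,D'$ be domains, and let $f$ be a permutation of $S$ such that*

*(a) $f$ maps 1-cells onto 1-cells and preserves the truth sets of all $p_v$ and $p_e$;*

*(b) $f$ maps $B(D)$ onto $B(D')$, and each $B_R(D)$ onto $B_{f(R)}(D')$;*

*(c) $f(k_2(E))=k_2(f(E))$ whenever $E=[\![\psi]\!]^D_g$, where $\psi$ does not mention $q$ and $g$ assigns public events of $D$.*

*Then $f([\![\varphi]\!]^D\cap C)=[\![\varphi]\!]^{D'}\cap f(C)$ for every 1-cell $C$ and public sentence $\varphi$. The same holds for private $\varphi$ if $f$ preserves the truth value of $q$ on $C$.*

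**Proof:** Say that $(P,E)$ and $(P',E')$ *match at $C$* in either of two cases:

- both are public, $(P,E)\in D$, and $E'=f(E)$;
- both are private, and $E'\cap f(C)=f(E\cap C)$.

We show, by induction on formulas $\varphi$ not mentioning $q$, that
$$f([\![\varphi]\!]^D_g\cap C)=[\![\varphi]\!]^{D'}_{g'}\cap f(C)$$
for every $C$ and all $g,g'$ whose values on the free variables of $\varphi$ match at $C$.

By (a), $f$ preserves blankness, and hence languages and awareness. This gives the cases of atomic formulas, connectives, $A_i$, and $K_1$. Consider $K_2\psi$. If a free variable of $\psi$ has a private value, both sides are empty, since every 2-cell contains a blank world. Otherwise the values match at every 1-cell. The induction hypothesis then gives $f([\![\psi]\!]^D_g)=[\![\psi]\!]^{D'}_{g'}$, and (c) applies. The case of $X_i$ follows from those of $K_i$ and $A_i$.

By (b), each event of $D$ defined on $C$ matches an event of $D'$ defined on $f(C)$, and conversely. This gives the quantifier case.

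For a private sentence, replace $q$ by a new variable, and assign it the event of $q$ on both sides. ∎

Taking $f$ to be the identity shows that the truth sets of sentences depend only on the traces of the domain.

Say that the superscript of $b_v^j$ *belongs to* $v$. For an edge $e$ from $v$ to $u$, the superscript $j$ of $d_e^j$ and $w_e^{jk}$ belongs to $v$, and $k$ belongs to $u$. Let $\tau_v$ flip all superscripts that belong to $v$. It satisfies (a). It exchanges $C_v^0$ and $C_v^1$ and maps every other 2-cell onto itself, so it satisfies (c) for every set $E$. For a set $N$ of vertices, let $B_N$ be the algebra of sets invariant under $\tau_v$ for all $v\in N$.

The sentence $\delta_e=\neg p_e\land\neg K_1\neg p_e$ is true exactly at $d_e^0$ and $d_e^1$. Two observations hold over any domain.

**(I)** If $\lambda_e$ is true in $R_e^0$ and false in $R_e^1$, and $e$ leaves $v$, then the public sentence $\neg K_2\neg(\delta_e\land\lambda_e)$ defines $C_v^0$.

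**(II)** If $N$ is a kernel and public sentences define $C_v^0$ for all $v\notin N$, then public sentences define every member of $B_N$.

To prove (II), note that no edge has both ends in $N$. So an atom of $B_N$ is specified by one of the sentences $p_v,\delta_e,p_e$, together with the values of the superscripts that belong to vertices outside $N$. The superscript of $b_v^j$ or $d_e^j$, and the second superscript of $w_e^{jk}$, can be read from membership in the appropriate 2-cell. The first superscript of $w_e^{jk}$ is 0 iff agent 1 considers $d_e^0$ possible.

*From a solution to a kernel.* Let $D$ be a fixed point, and put $B=B(D)$. Then $B$ is a Boolean algebra closed under both knowledge operators. Each $B_{R_e^j}(D)$ is an algebra of subsets of the room containing $\{d_e^j\}$. It is the full power set iff some sentence separates $w_e^{j0}$ from $w_e^{j1}$, since a public sentence can be conjoined with $q\lor\neg q$. For $j=1$, the sentence $q$ separates them. Call $e$ *split* if some sentence separates them for $j=0$. Call $v$ *named* if $C_v^0\in B$.

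We first show that $B$ is mapped onto itself by any permutation that uniformly flips chosen superscripts within each of the sets
$$\{b_v^0,b_v^1\},\qquad\{d_e^0,d_e^1\},\qquad\{w_e^{00},w_e^{01},w_e^{10},w_e^{11}\}.$$
These sets belong to $B$, so they can be treated separately. The claim is clear for the two-element sets. Suppose that $B$ contains a singleton $\{w_e^{jk}\}$. Applying $\neg K_1\neg$ and $\neg K_2\neg$, and conjoining $p_e$, gives its row and its column. So $B$ contains all four singletons. Otherwise the four worlds form one atom or two pairs, and each such partition is preserved by flipping either superscript.

*Step 1: If an edge $e$ leaving $v$ is not split, then $v$ is named.* In this case $\lambda_e$ is true in $R_e^0$ and false in $R_e^1$, so (I) applies.

*Step 2: If all edges leaving $v$ are split, then $\tau_v$ fixes every member of $B$, so $v$ is not named.* The rooms that $\tau_v$ exchanges all carry the full power set. Every other room is mapped onto itself with $d_e^j$ fixed, which preserves its algebra. Thus Lemma A.1 applies with $f=\tau_v$ and $D'=D$.

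*Step 3: An edge $e$ entering $u$ is split iff $u$ is named.* If $u$ is named, then $C_u^0$ separates $w_e^{00}$ from $w_e^{01}$. Suppose that $u$ is not named. Let $\rho$ send $w_e^{jk}$ to $w_e^{j,1-k}$ and fix all other worlds. It satisfies (a) and (b) with $D'=D$.

We check (c). By (1), the sets $E$ in (c) belong to $B$. The set $C_u=C_u^0\cup C_u^1$ is defined by $\neg K_2\neg p_u$. No $E\in B$ includes exactly one of $C_u^0,C_u^1$, since then $k_2(E)\cap C_u$ would show that $u$ is named. Now $E$ and $\rho(E)$ both belong to $B$, they agree outside $C_u$, and one includes $C_u$ iff the other does. Hence
$$k_2(\rho(E))=k_2(E)=\rho(k_2(E)).$$
Since $q$ is false throughout $R_e^0$, Lemma A.1 shows that no sentence separates $w_e^{00}$ from $w_e^{01}$.

By these three steps, the set $N$ of unnamed vertices is a kernel. Steps 1 and 2 give $B\subseteq B_N$, and (II) gives equality. Step 3 determines the algebras of the rooms. So $N$ determines the traces, and hence the solution.

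*From a kernel to a solution.* Let $N$ be a kernel. Let $D_N$ consist of the public events with truth set in $B_N$, and the private events that do not separate $w_e^{00}$ from $w_e^{01}$ for any $e$ entering $N$. We show that $\Gamma(D_N)$ has the same traces as $D_N$. As before, each of its room algebras contains $\{d_e^j\}$, and is the full power set if $j=1$.

Let $v\in N$. No edge leaving $v$ enters $N$, so Lemma A.1 applies with $f=\tau_v$ and $D=D'=D_N$. It follows that public truth sets lie in $B_N$. An edge $e$ entering $v$ is not a loop, so $\tau_v$ maps $R_e^0$ onto itself and exchanges $w_e^{00}$ and $w_e^{01}$. Hence no sentence separates these two worlds.

Let $v\notin N$, and choose an edge $e$ from $v$ into $N$. Over $D_N$, the sentence $\lambda_e$ is true in $R_e^0$ and false in $R_e^1$. By (I), a public sentence defines $C_v^0$. This sentence separates $w_{e'}^{00}$ from $w_{e'}^{01}$ for every $e'$ entering $v$. By (II), every member of $B_N$ is a public truth set.

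The traces therefore agree. By $(*)$, $\Gamma(D_N)$ is a fixed point, and its unnamed vertices are exactly those in $N$. ∎

### A.3 Proofs of Theorem 4.1 and Corollary 4.2

Fix a finite structure with a common language that is *connected* under the union of the $\mathcal K_i$. Then $\Box\varphi=(K_1\cdots K_n)^{|S|}\varphi$ says that $\varphi$ is true everywhere.

The *pattern* of a level $\alpha$ is $\{(i,s):\alpha\subseteq a_i(s)\}$. We have $\alpha\subseteq\beta$ iff the pattern of $\alpha$ includes that of $\beta$. Let $G$ be the group of permutations of $S$ that preserve each $\mathcal K_i$ and permute the patterns. Through the patterns, $G$ acts on the levels by order automorphisms. Let $G_\alpha$ be the subgroup preserving the truth sets of $p$ and $A_ip$ for all $p\in\alpha$ and all $i$. Its elements fix $\alpha$, and $G_\alpha\subseteq G_\beta$ if $\beta\subseteq\alpha$. For a subgroup $U$, let $\operatorname{Inv}(U)$ be the algebra of $U$-invariant subsets of $S$.

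For a domain $D$, let $B_\alpha(D)$ consist of the truth sets of those $(P,E)\in D$ for which $\alpha$ is the least level containing $P$. Awareness of an event depends only on this level, so the truth sets of sentences depend only on the families $B_\alpha(D)$. Conjoining tautologies shows that
$$B_\alpha(\Gamma(D))=\{[\![\varphi]\!]^D:\Phi(\varphi)\subseteq\alpha\}.$$

**Lemma A.2:** *Suppose that each $B_\alpha=B_\alpha(D)$ is nonempty and that $B_\Phi=2^S$. Let*
$$H=\{f\in G:f(B_\beta)=B_{f\beta}\text{ for all levels }\beta\}.$$
*Then $B_\alpha(\Gamma(D))=\operatorname{Inv}(H\cap G_\alpha)$ for every level $\alpha$.*

**Proof:** Form a finite first-order structure with two sorts: the worlds, and the pairs $(\beta,E)$ with $E\in B_\beta$. Its relations are the $\mathcal K_i$, the relation $s\in E$, the relations $\beta\subseteq a_i(s)$, and the truth sets of $p$ and $A_ip$ for $p\in\alpha$. A pair is determined by its relations to worlds. So automorphisms are determined by their restrictions to $S$, and these restrictions form the group $H\cap G_\alpha$. In a finite structure, a set is first-order definable iff it is invariant under all automorphisms. It thus suffices to show that sentences over $\alpha$ define the same sets of worlds as first-order formulas.

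Writing out the truth clauses translates sentences into first-order formulas. For the converse, note that since $B_\Phi=2^S$, the formula
$$\operatorname{sing}(z)=\neg\Box\neg z\land\forall y\,\bigl(\Box(z\Rightarrow y)\lor\Box(z\Rightarrow\neg y)\bigr)$$
says that the truth set of $z$ is a singleton, and every singleton is available. Represent worlds by variables $z,z'$ restricted by $\operatorname{sing}$, and pairs by unrestricted variables $y,y'$. Translate atomic formulas as follows:

- equality of worlds by $\Box(z\Leftrightarrow z')$;
- $\mathcal K_i$ by $\Box(z\Rightarrow\neg K_i\neg z')$;
- membership by $\Box(z\Rightarrow y)$, and awareness by $\Box(z\Rightarrow A_iy)$;
- the unary relations by $\Box(z\Rightarrow p)$ and $\Box(z\Rightarrow A_ip)$;
- equality of pairs by $\Box\bigl((y\Leftrightarrow y')\land\bigwedge_i(A_iy\Leftrightarrow A_iy')\bigr)$.

If $\chi^*(z)$ is the translation of $\chi$, then $\exists z\,(z\land\operatorname{sing}(z)\land\chi^*(z))$ defines the same set as $\chi$. ∎

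The next lemma reconciles two incomparable levels.

**Lemma A.3:** *Let $U,V$ be subgroups of a finite group. There are subgroups $U'\subseteq U$ and $V'\subseteq V$ that contain $U\cap V$, normalize each other, and satisfy*
$$U'=\{u\in U:uV'u^{-1}\subseteq V\},\qquad V'=\{v\in V:vU'v^{-1}\subseteq U\}.$$

**Proof:** The right-hand sides make sense for arbitrary subsets $V'\subseteq V$ and $U'\subseteq U$, and both reverse inclusion. Their composite is a monotone map on the subsets of $U$, so it has a fixed point. This gives sets $U',V'$ satisfying both equations.

Both sets contain $Z=U\cap V$. If $u\in U'$, then $uZu^{-1}\subseteq U\cap V$, so $u$ lies in the normalizer $N(Z)$. Similarly, $V'\subseteq N(Z)$. For $u\in U'$ and $v\in V'$, the commutator
$$(uvu^{-1})v^{-1}=u\,(vuv^{-1})^{-1}$$
lies in both $V$ and $U$, hence in $Z$. Conversely, if $u\in U$ and all these commutators lie in $Z$, then $uV'u^{-1}\subseteq V$.

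Thus $U'$ consists of the elements of $U\cap N(Z)$ that centralize the image of $V'$ in $N(Z)/Z$. It is therefore a subgroup, and so is $V'$. Finally, $uvu^{-1}\in Zv\subseteq V'$, so $U'$ normalizes $V'$, and symmetrically. ∎

**Proof of Theorem 4.1, (b) implies (a):** Connected components can be solved separately, and the levels of a component are among those of the whole structure. So we may assume that the structure is connected.

We may also assume that distinct worlds are separated by quantifier-free sentences. Indeed, by finiteness, agreement on these sentences is a bisimulation, and it preserves the sets $a_i(s)$. The quotient is a structure with the same levels. The quotient map sends each cell onto a cell, so a solution for the quotient pulls back to a solution. With this assumption, $G_\Phi$ is trivial.

In a thin order, "equal or incomparable" is an equivalence relation whose classes, the *layers*, have one or two elements. An element outside a layer is above all of it or below all of it. So the layers are linearly ordered, and $G$ maps each onto itself. Number them from the top.

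Put $T_0=G$. Given $T_{k-1}$, define subgroups $H_\beta$ for the levels in layer $k$ as follows.

- If the layer is $\{\beta\}$, let $H_\beta=T_{k-1}\cap G_\beta$.
- If it is $\{\beta,\gamma\}$, obtain $H_\beta,H_\gamma$ by applying Lemma A.3 to $T_{k-1}\cap G_\beta$ and $T_{k-1}\cap G_\gamma$.

Put $B_\beta=\operatorname{Inv}(H_\beta)$, and let
$$T_k=\{f\in T_{k-1}:f(B_\beta)=B_{f\beta}\text{ for all }\beta\text{ in layer }k\}.$$

We claim that
$$T_k\cap G_\beta=H_\beta\quad\text{for }\beta\text{ in layer }k.\tag{2}$$
This is immediate for a singleton layer. Consider a layer $\{\beta,\gamma\}$. Every $f\in G_\beta$ fixes $\beta$, and hence $\gamma$. If $f\in H_\beta$, it normalizes $H_\beta$ and $H_\gamma$, so it preserves both algebras and belongs to $T_k$.

Conversely, let $f\in T_k\cap G_\beta$ and $h\in H_\gamma$. Then $fhf^{-1}$ fixes every member of $f(B_\gamma)=B_\gamma$. This algebra contains the truth sets of $p$ and $A_ip$ for $p\in\gamma$, so $fhf^{-1}\in T_{k-1}\cap G_\gamma$. By the equations of Lemma A.3, $f\in H_\beta$. This proves (2).

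Next, if $\alpha$ is in layer $k$, then $H_\alpha\subseteq T_l$ for all $l\geq k$. For $l=k$ this follows from (2). Suppose that $l>k$ and $f\in H_\alpha\cap T_{l-1}$. Each $\beta$ in layer $l$ is below $\alpha$, so $f\in T_{l-1}\cap G_\beta$ for every such $\beta$. The subgroups in Lemma A.3 contain the intersection, so in either case of the construction $f\in H_\beta\subseteq T_l$.

Let $D$ be a domain with $B_\alpha(D)=B_\alpha$ for all $\alpha$. We have $B_\Phi=2^S$, and the last of the groups $T_l$ is the group $H$ of Lemma A.2. We have just shown that $H\cap G_\alpha=H_\alpha$. Hence $B_\alpha(\Gamma(D))=B_\alpha(D)$ for all $\alpha$, and $(*)$ gives a solution. ∎

**Proof of Theorem 4.1, (a) implies (b):** Suppose that $\alpha_2\in\Lambda$ is incomparable with distinct elements $\alpha_0,\alpha_1$, numbered so that $\alpha_0\not\le\alpha_1$. Then $\alpha_{u-1}\not\le\alpha_u$ for all $u\in\mathbb Z_3$.

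Index the coordinates of $\mathbb F_2^3$ by $\mathbb Z_3$. Let $J=\mathbb F_2^3\times\mathbb F_2^3$, with product
$$(x,z)(y,w)=(x+y,\;z+w+c(x,y)),\qquad c(x,y)_u=x_{u-1}y_u.$$
Since $c$ is bilinear, $J$ is a group. The elements $(0,z)$ are central, and conjugation by $(x,z)$ is the map
$$(y,w)\mapsto(y,\;w+c(x,y)+c(y,x)).\tag{3}$$
Let $e_u$ be the unit vectors and put $t_u=(e_u,0)$. The $t_u$ are involutions. They generate $J$, since the commutator of $t_{u-1}$ and $t_u$ is $(0,e_u)$. For $I\subseteq\mathbb Z_3$, let $J_I$ be the subgroup of pairs of vectors that both vanish outside $I$. For $\mu\in\Lambda$, put $I(\mu)=\{u:\mu\le\alpha_u\}$.

Take $S=J$. For each $\mu\in\Lambda$, take a primitive proposition $p_\mu$, true exactly on $J_{I(\mu)}$. Take three fully aware agents $u\in\mathbb Z_3$, with cells $\{s,st_u\}$. For each $\mu\in\Lambda$, add an agent with singleton cells who is always aware of exactly $\{p_\nu:\nu\le\mu\}$. These sets are the levels, so we identify them with the elements of $\Lambda$.

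The structure is connected. A permutation preserving the first three partitions satisfies $f(st_u)=f(s)t_u$. So $G$ is $J$, acting by left multiplication, and it fixes all levels. The stabilizer of the subset $J_I$ is $J_I$. Since $I(\cdot)$ reverses order, $G_\mu=J_{I(\mu)}$.

Suppose that $D$ is a fixed point. No $\alpha_u$ is the top element $\top$, so $p_\top$ is true only at the identity. If $\varphi$ defines $\{s\}$, then $\neg\varphi\land\neg K_u\neg\varphi$ defines $\{st_u\}$. Hence $B_\Phi(D)=2^S$.

By Lemma A.2, the atoms of $B_\mu(D)$ are the right cosets of $H\cap J_{I(\mu)}$. Left multiplication by $f$ permutes the right cosets of a subgroup iff $f$ normalizes it. Thus
$$H=\bigcap_{\mu\in\Lambda}N_J\bigl(H\cap J_{I(\mu)}\bigr).\tag{4}$$
In particular, $H$ contains every $(0,z)$, so it is normal by (3). Therefore $(x,z)$ normalizes $H\cap J_I$ iff it conjugates this group into $J_I$. By (3), this holds iff $y_{u-1}x_u=0$ for all $u\notin I$ and $(y,w)\in H\cap J_I$.

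Let $F$ be the set of $u\in\mathbb Z_3$ such that, for some $\mu$ with $u\notin I(\mu)$, the group $H\cap J_{I(\mu)}$ has an element $(y,w)$ with $y_{u-1}=1$. Then (4) becomes
$$H=\{(x,z):x_u=0\text{ for all }u\in F\}.$$
If $u-1\in F$, no element of $H$ has $y_{u-1}=1$, so $u\notin F$. If $u-1\notin F$, then $t_{u-1}\in H$. Since $I(\alpha_{u-1})$ contains $u-1$ but not $u$, it follows that $u\in F$. So $u\in F$ iff $u-1\notin F$, which is impossible in $\mathbb Z_3$. ∎

**Proof of Corollary 4.2:** With one agent, each component has at most two levels. Linearly ordered awareness sets give a chain of levels. With at most two labels, the levels embed in the four-element Boolean lattice. All these orders are thin.

For the last claim, take $S=J$ and only the three agents with cells $\{s,st_u\}$. Let $\Phi=\{p_0,p_1,p_2\}$, let $p_u$ be true exactly on $J_{\{u\}}$, and let agent $u$ be aware only of $p_u$. The levels are $\emptyset$, the sets $\alpha_u=\{p_u\}$, and $\Phi$. Again $G_\mu=J_{I(\mu)}$ for every level, and $p_0\land p_1$ defines the identity. The preceding argument now applies. ∎

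### A.4 Proof of Theorem 5.1

Here we call an event or sentence *public* if its vocabulary is contained in $a$, and *private* otherwise. By LA, applying $K$, $A$, or $X$ to a formula with private vocabulary gives a formula that is nowhere true. Hence, by induction on formulas, a private value defined at $s$ affects truth at $s$ only through its own truth value there. Private events are defined only at worlds of $W$.

For an algebra $B$ of subsets of $S$, let $D_B$ consist of all private events and all public events with truth set in $B$. Any domain of the form $\Gamma(D)$ contains the events of $q$ and $\neg q$ for each $q\notin a$, so it offers both truth values at every world of $W$. If its public truth sets form the algebra $B$, it therefore gives sentences the same truth sets as $D_B$. By Proposition 2.2 and $(*)$, solutions correspond bijectively to the algebras $B$ such that
$$B=\{[\![\varphi]\!]^{D_B}:\varphi\text{ is a public sentence}\}.\tag{5}$$

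Over $D_B$, the sentence $\exists x\neg Ax$ defines $W$. The union $Y(B)$ of the atoms of $B$ is defined by
$$\exists x\,\Bigl(x\land Ax\land\forall y\,\bigl(Ay\Rightarrow (K(x\Rightarrow y)\lor K(x\Rightarrow\neg y))\bigr)\Bigr).$$
Write $B_0[Y]$ for the algebra generated by $B_0$ and $Y$. The next lemma is a back-and-forth variant of the quantifier elimination for propositionally quantified S5 [Fine 1970].

**Lemma A.4:** *If $B_0\subseteq B$ and $Y=Y(B)\in B$, then the public sentences define exactly the members of $B_0[Y]$ over $D_B$.*

**Proof:** We have seen that the generators are definable. Conversely, fix a public sentence $\varphi$. Let $\Sigma$ list $Y$, $W$, and the truth sets of the primitive propositions in $\varphi$. It suffices to show that two worlds $s,t$ belonging to the same members of $\Sigma$ agree on $\varphi$.

If $s,t\in Y$, let $h$ be the automorphism of $B$ that exchanges their atoms and fixes all sets disjoint from both atoms. Otherwise let $h$ be the identity. In either case, $h$ fixes the members of $\Sigma$.

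Consider finite lists $(E_k)$ and $(E'_k)$ from $B$, of the same length and both beginning with $\Sigma$. Call them *alike* if $E'_k\cap Y=h(E_k\cap Y)$ for all $k$, and the same Boolean combinations of the two lists are empty. Say that worlds $r,r'$ *correspond* if

- $r\in E_k$ iff $r'\in E'_k$, for all $k$; and
- when they lie in $Y$, $h$ maps the atom of $r$ to that of $r'$.

For alike lists, every world corresponds to some world, in either direction. Inside $Y$ we use $h$, and outside $Y$ we use the condition on Boolean combinations.

Suppose that $r,r'$ correspond and that $E\in B$. We find $E'\in B$ such that, after $E$ and $E'$ are appended, the lists are still alike and $r,r'$ still correspond. Put $E'\cap Y=h(E\cap Y)$. Now let $Z$ be a block outside $Y$ of the partition generated by the first list, and let $Z'$ be its counterpart. If $E$ includes or misses $Z$, let $E'$ do the same with $Z'$. Otherwise split $Z'$ into two nonempty members of $B$, which is possible since it is not an atom, and put one of them in $E'$. If $r'\in Z'$, choose the part so that $r'\in E'$ iff $r\in E$. The same construction works in the other direction.

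Now let $\psi$ be a formula whose primitive propositions occur in $\varphi$. Suppose that $g,g'$ give public values to the same variables, that these values extend $\Sigma$ to alike lists, and that $r,r'$ correspond. Suppose also that the private values of each remaining variable are defined at $r$ and $r'$, respectively, and have the same truth value there. Then $\psi$ holds at $r$ under $g$ iff it holds at $r'$ under $g'$.

This follows by induction on $\psi$. For $K$ and $X$, either a private variable is free and both sides are false, or we use the existence of corresponding worlds. For a quantifier, public values are matched by the construction above. Private values can be matched because $r\in W$ iff $r'\in W$. The other cases are immediate. Taking both lists to be $\Sigma$, with $r=s$ and $r'=t$, proves the lemma. ∎

If $B$ satisfies (5), it contains $B_0$ and $Y(B)$, so $B=B_0[Y(B)]$ by Lemma A.4. Conversely, this equation implies (5), by the same lemma. Solutions thus correspond bijectively to the sets $Y$ with $Y=Y(B_0[Y])$.

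The members of $B_0[Y]$ are the sets $(E\cap Y)\cup(E'\setminus Y)$ with $E,E'\in B_0$. Let $Z$ be either $Y$ or $S\setminus Y$. A world of $Z$ lies in an atom of this algebra iff it is isolated in $Z$. Hence $Y=Y(B_0[Y])$ iff $Y$ is discrete and $S\setminus Y$ is crowded.

If such a $Y$ exists, then $S\setminus S^*\subseteq Y$, and a subset of a discrete set is discrete. Conversely, if $S\setminus S^*$ is discrete, it is such a $Y$. If $S$ is finite, every set is discrete and only the empty set is crowded, so $Y=S$ is the only choice. ∎
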